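# Demand-Private Coded Caching with Two Unequal Files: The Exact Three-User Region and the Failure of Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study demand-private coded caching with two files of sizes $F_0\ge F_1$, users with arbitrary cache sizes, and secret keys of negligible length. For two users, Eswar and Ravi attain the optimal trade-off by trimming the larger file to the size of the smaller one and caching or broadcasting the remainder uncoded. We ask whether this separation stays optimal with more users. For every $K\ge3$ and all $F_0>F_1>0$, we show that it is suboptimal at some cache sizes. Our main result is the exact memory–rate region for three users, for all file and cache sizes and with no linearity assumption on the schemes. Once the caches are sorted, the region is given by the four two-user inequalities and four further ones. For every $K\ge 3$, we also give an outer bound and prove that it is tight under an explicit condition. In particular, it is tight whenever the smallest cache is at most $F_1/K$ or at least $F_0+F_1-2F_1/K$. The full region for $K\ge4$ remains open.

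## I. Introduction

Coded caching was introduced by Maddah-Ali and Niesen [1]. A server holding $N$ files fills the caches of $K$ users before their demands are known, and later serves all demands with one broadcast. The basic problem is to find the shortest broadcast for given cache sizes. For equal sizes and uncoded placement, it was solved in [2].

In *demand-private* coded caching [3], [4], a user must learn nothing about the other users' demands. For equal files and equal caches, the exact private trade-off was found for $N=K=2$ in [5], and for two users and any $N$ in [6]. For two files of unit size, Lu, Liu and Kang [7] (see also [8]) solved the three-user case, and the $K$-user case for cache sizes in $[0,\frac2K]\cup[\frac{2(K-1)}{K+1},2]$. For $N,K\ge3$, two segments of the trade-off at large cache sizes were determined in [9].

Fewer exact results allow unequal sizes. Without privacy, the two-user problem is solved for equal files and unequal caches [10], and for two unequal files and unequal caches [11]. Coded placement is known to help three users with unequal caches [12]. With privacy, Eswar and Ravi [13] characterized the region for $N=K=2$ and arbitrary sizes. Their schemes split the larger file into a *core*, of the size of the smaller file, and a *remainder*. All coding takes place between the core and the smaller file.

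In this paper, we ask whether the remainder can always be left out of the code. The answer is no as soon as there are three users (Corollary 2). For example, with files of 8 and 6 bits and three caches of 9 bits, the optimal rate is $3$, whereas separation needs at least $19/6$.

Our main result, Theorem 3, gives the exact region for two files and three users, with all five sizes arbitrary. It contains the two-user region of [13] and the homogeneous three-user trade-off of [7] as special cases. It follows from a $K$-user outer bound (Theorem 1) and a $K$-user construction that meets this bound under an explicit condition (Theorem 2). The construction designs an arrangement of subspaces for each file, according to that file's size, and then merges the two arrangements into one code. The converse applies the telescoping arguments of [7] to one file at a time. As in [5], [6], keys have negligible length throughout.

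Section II formulates the problem, and Section III states the results. Section IV proves the theorems, and Section V discusses them. The corollaries are proved in the Appendix.

## II. System Model and Problem Formulation

Write $[K]=\{0,\dots,K-1\}$ and $x^+=\max\{x,0\}$. A server holds two independent, uniformly distributed files $W=(W_0,W_1)$ and serves $K\ge2$ users. It may use arbitrary randomness $\Omega$. The demand vector $D$ is uniform on $\{0,1\}^K$, and $W,\Omega,D$ are independent.

In the placement phase, user $k$ receives $Z_k$, a function of $(W,\Omega)$ that includes any key shared with the server. In the delivery phase, if $D=d$, the server broadcasts $X_d$, also a function of $(W,\Omega)$. A *demand-private scheme* satisfies, for every $k\in[K]$,

$$H(W_{D_k}\mid Z_k,D_k,X_D)=0,\qquad I(D_{-k};Z_k,D_k,X_D)=0, \tag{1}$$

where $D_{-k}$ lists the demands of the other users.

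Let $\mathbf M=(M_0,\dots,M_{K-1})$. A nonnegative tuple $(F_0,F_1,\mathbf M,R)$ is *achievable* if there is a sequence of demand-private schemes, with scale $\ell\to\infty$, in which

- $W_n$ has $F_n\ell+o(\ell)$ bits,
- $Z_k$ has at most $M_k\ell+o(\ell)$ bits, and
- every $X_d$ has at most $R\ell+o(\ell)$ bits.

The achievable tuples form a closed cone, which is convex by memory sharing. Increasing $R$ or any $M_k$ preserves achievability.

**Remark 1.** This definition makes keys of length $o(\ell)$ free, as in [6]. The converse of [13] also needs this convention. If long keys were free, a one-time pad would achieve $(M_0,M_1,R)=(0,F_0+F_1,F_0)$, contrary to its bound $R+2M_0\ge F_0+F_1$.

We label the files and users so that

$$F_0\ge F_1>0,\qquad M_0\le M_1\le\dots\le M_{K-1},$$

and put $F=F_0+F_1$. The *deficit* of user $k$ is

$$t_k=(F-R-M_k)^+. \tag{2}$$

It is the amount by which that user's cache and the broadcast together fall short of the whole library. Note that $t_0\ge t_1\ge\dots\ge t_{K-1}$.

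**Definition 1.** A tuple is *separable* if there is an $x\in[0,F_0-F_1]$ such that two files of size $F_1$, caches $M_k-(F_0-F_1-x)$ and rate $R-x$ form an achievable tuple.

Here $x$ is the part of the remainder that is broadcast, and every user caches the rest.

## III. Results

We first give bounds for any number of users, then the exact three-user region, and finally the answer to the separation question.

### A. Bounds for Any Number of Users

For $2\le m\le K$ and $n\in\{0,1\}$, define

$$\kappa_m=\binom m2-1,\qquad \Gamma_m=\sum_{k<m}(m-1-k)(t_0-t_k),\qquad \delta_{m,n}=t_0+\sum_{k<m}t_k-F_n .$$

**Theorem 1.** Every achievable tuple satisfies

$$t_0\le\min\{M_0,R\} \tag{C0}$$

and, for each $m=2,\dots,K$,

$$\delta_{m,0}^++\delta_{m,1}^+\le\kappa_m(R-t_0)+\Gamma_m, \tag{C1}$$

$$(\delta_{m,0}-\Gamma_m)^++(\delta_{m,1}-\Gamma_m)^+\le\kappa_m(M_0-t_0). \tag{C2}$$

For $m=2$, both (C1) and (C2) say that $2t_0+t_1\le F_1$.

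**Theorem 2.** Let $3\le m\le K$, and suppose that $t_k=0$ for all $k\ge m$. Suppose also that at least one of the following holds:

$$2t_0+t_1+\dots+t_{m-2}\le F_1, \tag{B1}$$

$$\frac{m-1}{\kappa_m}\,\delta_{m,1}+\sum_{k<m}(t_0-t_k)\le t_0. \tag{B2}$$

Then the tuple is achievable if and only if (C0), (C1) and (C2) hold for this $m$.

*Proofs.* See Sections IV-A and IV-B.

**Corollary 1.** Let $K\ge3$.

1. If $M_0\le F_1/K$ or $M_0\ge F-2F_1/K$, then a tuple is achievable if and only if (C0)–(C2) hold with $m=K$. The other cache sizes are arbitrary.
2. If all caches have size $M$, and $t=F-R-M$ satisfies $0\le t\le\frac{2(K-1)}{K(K+1)}F_1$, then the tuple is achievable if and only if
$$\min\{M,R\}\ge t+\frac{2}{(K+1)(K-2)}\sum_{n=0}^1\big((K+1)t-F_n\big)^+ .$$

For $F_0=F_1$, the second statement gives the two optimal intervals of [7].

### B. Exact Characterization for the $N=2$, $K=3$ Case

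**Theorem 3.** Let $K=3$, $F_0\ge F_1$ and $M_0\le M_1\le M_2$. A nonnegative tuple is achievable if and only if

$$
\begin{aligned}
R+2M_0&\ge F_0+F_1, &&\text{(T1)}\\
2R+M_0&\ge F_0+F_1, &&\text{(T2)}\\
2R+2M_0&\ge 2F_0+F_1, &&\text{(T3)}\\
3R+2M_0+M_1&\ge 3F_0+2F_1, &&\text{(T4)}\\
8R+3M_0+2M_1+M_2&\ge 6F_0+5F_1, &&\text{(T5)}\\
12R+5M_0+3M_1+2M_2&\ge 9F_0+9F_1, &&\text{(T6)}\\
6R+5M_0+2M_1+M_2&\ge 6F_0+5F_1, &&\text{(T7)}\\
10R+6M_0+4M_1+2M_2&\ge 9F_0+9F_1. &&\text{(T8)}
\end{aligned}
$$

*Proof.* See Section IV-C.

Inequalities (T1)–(T4) are those of [13] for the two smallest caches. When the files are equal and the caches are equal, (T6) and (T8) reduce to the three-user bounds of [7].

### C. Failure of Separation

For $K=2$, the schemes of [13] show that every achievable tuple is separable.

**Corollary 2.** For every $K\ge3$ and all $F_0>F_1>0$, there is an achievable tuple with equal caches that is not separable.

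**Example 1.** Let $K=3$, $(F_0,F_1)=(8,6)$, $M_k=9$ and $R=3$. All arithmetic is over $\mathbb F_2$. Write $W_0=(a,a_0,a_1,a_2)$, where each of the four parts is an even-weight vector in $\mathbb F_2^3$. Write $W_1=(g,h)$, where $g\in\mathbb F_2^3$ and $h$ is a symmetric $3\times3$ matrix with zero diagonal.

*Caching.* User $k$ holds an independent uniform key bit $S_k$. With $\{i,l\}=[3]\setminus\{k\}$, it stores the nine bits

$$a_i,\quad a_l,\quad a+(1+S_k)a_k,\quad h_{il},\quad g_i+S_kh_{ik},\quad g_l+S_kh_{lk}.$$

*Delivery.* The server sends the header $c=D+S$ and the three bits $y+z$, where

$$y=a+c_0a_0+c_1a_1+c_2a_2,\qquad z=g+hc .$$

The header is negligible when the code is repeated with the same keys, and it hides the other users' demands.

*Decodability.* If $D_k=0$, then $c_k=S_k$, so user $k$ knows $z_i$ and $z_l$. It obtains two coordinates of $y$, and the third by parity. This gives $a+S_ka_k$, and hence $W_0$. If $D_k=1$, then $c_k=1+S_k$, so the user knows $y$ and obtains $z$. From $z_i$ and $z_l$ it recovers $h_{ik},h_{lk},g_i,g_l$, and from $z_k$ it recovers $g_k$.

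In contrast, apply (T6) to the equal-file tuple of Definition 1. This gives $12(R-x)+10(7+x)\ge108$, so separation requires $R\ge19/6$.

## IV. Proofs of Theorems 1–3

### A. Achievability

We work over a field $\mathbb F$ of characteristic two that is sufficiently large in terms of $K$ and the dimensions involved. Sizes are measured in field symbols.

#### 1) Arrangements for one file

**Definition 2.** An *arrangement* with parameters $(f,q,\mathbf p,\mathbf t)$ consists of a space $V$ of dimension $f$, subspaces $P_{k,j}$ of dimension $p_k$ for $k\in[K]$ and $j\in\{0,1\}$, and subspaces $Q_c$ of dimension $q$ for $c\in\{0,1\}^K$, such that

$$\dim(P_{k,j}\cap Q_c)=\begin{cases}t_k,&j=c_k,\\ 0,&j\ne c_k.\end{cases}$$

Enlarging $V$ increases $f$ and leaves the other parameters unchanged. We use the following standard general-position fact.

**Lemma 1.** Let $P,Q_1,\dots,Q_s$ be subspaces of $V$, with $1\le s<|\mathbb F|$. Suppose that the integer $u$ satisfies

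$$\dim P\le u\le\dim V-\dim Q_i+\dim(P\cap Q_i)\quad\text{for all } i.$$

Then some $U\supseteq P$ of dimension $u$ has $U\cap Q_i=P\cap Q_i$ for all $i$.

*Proof.* If $\dim P<u$, every $P+Q_i$ is a proper subspace, so some vector lies outside all of them. Adjoining it to $P$ changes none of the intersections. Repeat until the dimension is $u$. ∎

The next lemma merges two arrangements. They must have the same $\mathbf t$, but may otherwise be unrelated.

**Lemma 2.** Suppose that arrangements with parameters $(F_n,q^{(n)},\mathbf p^{(n)},\mathbf t)$ exist for $n=0,1$, and that the integer $R$ satisfies

$$p_k^{(0)}+p_k^{(1)}-t_k\le R\le F-q^{(0)}-q^{(1)}\quad\text{for all }k. \tag{3}$$

Then rate $R$ is achievable with cache sizes $F-R-t_k$.

*Proof.* Regard $W$ as a vector of $V^{(0)}\oplus V^{(1)}$, and set

$$\tilde P_{k,j}=P^{(0)}_{k,1-j}\oplus P^{(1)}_{k,j},\qquad \tilde Q_c=Q^{(0)}_c\oplus Q^{(1)}_c .$$

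The space $\tilde P_{k,j}\cap\tilde Q_c$ has dimension $t_k$. It lies in $V^{(1)}$ if $c_k=j$, and in $V^{(0)}$ otherwise.

By (3) and Lemma 1, extend each $\tilde P_{k,j}$ to a space $U_{k,j}$ of dimension $R+t_k$, keeping its intersections with all the $\tilde Q_c$. Then extend each $\tilde Q_c$ to a space $Y_c$ of dimension $F-R$, keeping its intersections with all the $U_{k,j}$. Lemma 1 permits the second step because $\dim\tilde Q_c\le F-R=F-\dim U_{k,j}+t_k$. Thus

$$U_{k,j}\cap Y_c=\tilde P_{k,j}\cap\tilde Q_c .$$

We now apply the virtual-user reduction of [5], [6], in the heterogeneous form of [13]. Let $S_0,\dots,S_{K-1}$ be independent uniform bits. User $k$ stores $S_k$ and the coset $W+U_{k,S_k}$, which takes $F-R-t_k$ symbols. The server sends $c=D\oplus S$ and the coset $W+Y_c$, which takes $R$ symbols.

The two cosets determine $W$ modulo $U_{k,S_k}\cap Y_c$. This space lies in $V^{(1-D_k)}$, so user $k$ recovers $W_{D_k}$. The user's view is a function of $(W,S_k,D_k,c)$, which is independent of $D_{-k}$. Finally, the key and header bits become negligible as $|\mathbb F|\to\infty$. ∎

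The following duality is a one-file form of the exchange of cache and broadcast used in [7].

**Lemma 3.** An arrangement with parameters $(f,q,\mathbf p,\mathbf t)$ yields one with parameters $(f,\,f-q,\,(q,\dots,q),\,\mathbf t)$.

*Proof.* Each $P_{k,j}$ meets some $Q_c$ trivially, so $p_k\le f-q$. By Lemma 1, we may assume that $p_k=f-q$. Replace all subspaces by their annihilators. For $P=P_{k,j}$ and $Q=Q_c$,

$$\dim(P^\perp\cap Q^\perp)=f-\dim(P+Q)=\dim(P\cap Q).\qquad∎$$

#### 2) Construction of the arrangements

**Lemma 4.** Let $t_0,\dots,t_{m-1}$, $r_0\le\dots\le r_{m-1}$ and $\rho$ be nonnegative integers such that, for every $k<m$,

$$\sum_{i<m,\ i\ne k}\min\{r_i,r_k\}\le t_k,\qquad t_k+r_k\le\rho. \tag{4}$$

Then there is an arrangement with

$$p_k=t_k+r_k,\qquad q=\sum_{k<m}t_k-\sum_{k<m}(m-1-k)r_k,\qquad f=q+\rho,$$

and with $p_k=t_k=0$ for $k\ge m$.

*Proof.* We assemble the arrangement from blocks. A block $b$ has a set of users, coordinate spaces $G_b$ and $H_b$, and linear maps $\Lambda_{b,c}:H_b\to G_b$. For each of its users $k$, it also has subspaces $P_{b,k,j}\subseteq G_b\oplus H_b$ of dimension $\dim G_b$. Its *output* on $(g,h)$ is $g+\Lambda_{b,c}h$. We use two kinds of block, modelled on the two highest-memory nontrivial points of the virtual-user scheme in [6].

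*Single block for user $k$.* There are two symbols $g,h$, and the output is $g+c_kh$. Let $P_{b,k,j}=\{g=jh\}$. On this line the output is $(j+c_k)h$. Its kernel has dimension one if $j=c_k$, and is zero otherwise.

*Group block for a set $T$.* The symbols are $g_i$ for $i\in T$, and $h_{il}=h_{li}$ for distinct $i,l\in T$. The outputs are

$$z_i=g_i+\sum_{l\in T\setminus\{i\}}c_lh_{il},\qquad i\in T .$$

Define $P_{b,k,j}$ by $g_i=jh_{ik}$ for $i\ne k$, and $h_{il}=0$ for $i,l\neq k$. Its $|T|$ free coordinates are $g_k$ and the $h_{ik}$. On this space,

$$z_i=(j+c_k)h_{ik}\quad(i\ne k),\qquad z_k=g_k+\sum_{l\ne k}c_lh_{kl}.$$

The kernel of the output therefore has dimension $|T|-1$ if $j=c_k$, and is zero otherwise.

Take one group block for each set $T_s=\{k<m:r_k\ge s\}$, where $s=1,\dots,r_{m-1}$. Users $i$ and $k$ share exactly $\min\{r_i,r_k\}$ of these blocks. For each $k<m$, add $t_k-\sum_{i\ne k}\min\{r_i,r_k\}$ single blocks, which is a nonnegative number by (4).

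Over the blocks containing user $k$, the dimensions of the $G_b$ sum to $t_k+r_k$. The kernel dimensions sum to $t_k$ if $j=c_k$, and to zero otherwise. Over all blocks,

$$\sum_b\dim H_b=\sum_{k<m}t_k-\sum_{i<k<m}\min\{r_i,r_k\}=q .$$

We now compress the spaces $G_b$ into one space. Let $E:\bigoplus_bG_b\to\mathbb F^\rho$ be a Vandermonde matrix, so that any set of at most $\rho$ columns is independent. Since $t_k+r_k\le\rho$, the map $E$ is injective on the sum of the $G_b$ containing any one user. Set

$$V=\mathbb F^\rho\oplus\bigoplus_bH_b,\qquad Q_c=\big\{(v,h):v+E\big((\Lambda_{b,c}h_b)_b\big)=0\big\}.$$

Then $\dim V=q+\rho$ and $\dim Q_c=q$. Let $P_{k,j}$ be the image of $\bigoplus_{b\ni k}P_{b,k,j}$ under $(g,h)\mapsto(Eg,h)$. By the injectivity of $E$ on these blocks, $P_{k,j}$ has dimension $t_k+r_k$. For the same reason, one of its vectors lies in $Q_c$ exactly when all its block outputs vanish. This gives the required intersections. Users $k\ge m$ belong to no block and have $P_{k,j}=0$. ∎

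For sorted $r_k$, conditions (3), (4) and $f\le F_n$ are homogeneous linear inequalities with integer coefficients. Rational solutions of such a system are dense among its real solutions, and they scale to integer solutions. Since the achievable tuples form a closed cone, we may apply Lemmas 2–4 with real parameters.

#### 3) Choice of parameters

Assume the hypotheses of Theorem 2, together with (C0)–(C2). If $t_0=0$, the users cache the same $(F-R)^+$ symbols of the library and the server broadcasts the rest. So assume that $t_0>0$. We drop the subscript $m$ and write $\Delta_k=t_0-t_k$.

Fix a file $n$ and a number $e\ge0$ with $\delta_n\le\kappa e+\Gamma$. Put

$$\theta_n=\frac{\delta_n^+}{\kappa e+\Gamma}\in[0,1],\qquad r_k=\theta_n(e+\Delta_k),\qquad\rho=t_0+\theta_ne, \tag{5}$$

where $\theta_n=0$ if $\delta_n\le0$. The $r_k$ are nondecreasing, and $t_k+r_k=\rho-(1-\theta_n)\Delta_k\le\rho$.

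To verify the first condition in (4), note that its left side is at most $\sigma=r_0+\dots+r_{m-2}$. It therefore suffices to show that $\sigma\le t_{m-1}$. This is clear if $\theta_n=0$. Otherwise,

$$(m-2)r_0+\sum_{k=1}^{m-2}(m-1-k)r_k=\theta_n(\kappa e+\Gamma)=\delta_n\le\delta_1. \tag{6}$$

- Condition (B1) says that $\delta_1\le t_{m-1}$. Every coefficient on the left of (6) is at least one, so $\sigma\le\delta_1\le t_{m-1}$.
- Under (B2), we use $\theta_ne\le\delta_1/\kappa$, which follows from (6). It gives
$$\sigma\le\frac{m-1}{\kappa}\,\delta_1+\sum_{k\le m-2}\Delta_k\le t_0-\Delta_{m-1}=t_{m-1}.$$

Hence Lemma 4 applies. The resulting arrangement fits inside file $n$, because

$$q+\rho=t_0+\sum_{k<m}t_k-\theta_n(\kappa e+\Gamma)=F_n+\delta_n-\delta_n^+\le F_n. \tag{7}$$

#### 4) The two extreme points and memory sharing

Keep $F_0$, $F_1$ and $\mathbf t$ fixed. Call $R'$ *good* if rate $R'$ is achievable with cache sizes $F-R'-t_k$. By memory sharing, the good values form an interval.

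*Large caches.* Apply (5) to both files with

$$e=e^*=(\delta_0^++\delta_1^+-\Gamma)^+/\kappa .$$

Then $\theta_0+\theta_1\le1$, with equality if $e^*>0$. For $k<m$,

$$p_k^{(0)}+p_k^{(1)}-t_k=t_k+(\theta_0+\theta_1)(e^*+\Delta_k)\le t_0+e^*,$$

and for $k\ge m$ the left side is zero. By (7),

$$F-q^{(0)}-q^{(1)}\ge\rho^{(0)}+\rho^{(1)}=2t_0+e^* .$$

Enlarge the ambient spaces to dimensions $F_0$ and $F_1$. Lemma 2 then shows that $R_{\rm lo}=t_0+e^*$ is good.

*Small caches.* Apply (5) to file $n$ with

$$e=e_n=(\delta_n-\Gamma)^+/\kappa .$$

If $e_n>0$ then $\theta_n=1$, so $\rho^{(n)}=t_0+e_n$ in every case. Apply Lemma 3, and then enlarge the ambient space to dimension $F_n$. The new spaces $Q_c$ have dimension $\rho^{(n)}$. By (7), the new spaces $P_{k,j}$ have dimension at most $F_n-\rho^{(n)}$. Lemma 2 shows that

$$R_{\rm hi}=F-\rho^{(0)}-\rho^{(1)}=F-2t_0-e_0-e_1$$

is good.

Conditions (C0) and (C1) give $R\ge R_{\rm lo}$. Condition (C2) gives $M_0-t_0\ge e_0+e_1$, so $R=F-M_0-t_0\le R_{\rm hi}$. Hence $R$ is good. Since $F-R-t_k\le M_k$ for every $k$, the given tuple is achievable. This proves sufficiency in Theorem 2. Necessity follows from Theorem 1, which we prove next.

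### B. Proof of Converse

By (1), the law of $(Z_k,X_d,W_{d_k})$ depends on $d$ only through $d_k$. This is the observation used in [5]–[7], [13], and it has two consequences.

- The entropy $H(X_d)$ does not depend on $d$. Indeed, since $K\ge2$, changing one demand leaves another user's demand fixed.
- The entropy $H(X_d\mid W_n)$ is the same for all $d$ in which some user requests file $n$. Indeed, each such $d$ can be compared with $(n,\dots,n)$.

Conditions (C0)–(C2) are continuous and homogeneous. It therefore suffices to prove them for one scheme with $H(W_n)=F_n$, $H(Z_k)\le M_k$ and $H(X_d)\le R$. Append fresh independent randomness to each cache, and one further independent variable to all the broadcasts. This preserves (1), and lets us assume that

$$H(Z_k)=M_k,\qquad H(X_d)=R .$$

If $t_0=0$, there is nothing to prove, so let $t_0>0$.

#### 1) Quantities attached to one file

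For a collection $Y$ of random variables, define

$$\phi_n(Y)=F_n-H(Y\mid W_{1-n}).$$

This function is nonincreasing in $Y$, and $\phi_n(Y)\le0$ if $Y$ determines $W_n$. Submodularity of entropy gives

$$\phi_n(Y,Y')+\phi_n(Y,Y'')\le\phi_n(Y)+\phi_n(Y,Y',Y''). \tag{8}$$

Set $p_k^{(n)}=\phi_n(Z_k)$. Set $q^{(n)}=\phi_n(X_d)$, where $d$ is any demand vector in which file $1-n$ is requested.

If $d_k=1-n$ and $t_k>0$, decodability gives

$$\phi_n(Z_k,X_d)=F-H(Z_k,X_d)\ge t_k,\qquad\text{and hence}\qquad p_k^{(n)}\ge t_k,\quad q^{(n)}\ge t_k. \tag{9}$$

Next take $d_0=n$ and $d_1=1-n$. Applying (8) to $Z_0$ and $X_d$, with $Y$ empty, gives

$$p_0^{(n)}+q^{(n)}\le F_n. \tag{10}$$

Since the files are independent, $H(Y\mid W_0)+H(Y\mid W_1)\ge H(Y)$ for every $Y$. Apply this to $Z_k$, and to a broadcast for which both files are requested. For $t_k>0$, we obtain

$$p_k^{(0)}+p_k^{(1)}\le F-M_k=R+t_k,\qquad q^{(0)}+q^{(1)}\le F-R=M_0+t_0. \tag{11}$$

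Condition (C0) follows from (9) and (11) with $k=0$.

#### 2) Two telescoping sums

The next lemma adapts the argument of [7, Section V]. It keeps the two files and the individual caches apart.

**Lemma 5.** If $t_{m-1}>0$, then for each $n$,

$$\sum_{k<m}(m-k)t_k\le q^{(n)}+\sum_{k<m}(m-1-k)\,p_k^{(n)}, \tag{12}$$

$$\sum_{k<m}(m-k)t_k\le p_0^{(n)}+\binom m2q^{(n)}. \tag{13}$$

*Proof.* We omit the index $n$. For $k<m$, let $X^k$ be the broadcast when users $0,\dots,k$ request file $1-n$ and all other users request file $n$. Then $\phi(X^k)=q$. If $i\le k$, then $\phi(Z_i,X^k)\ge t_i$ by (9). If $i>k$, then $(Z_i,X^k)$ determines $W_n$.

For (12), put

$$\alpha_i=\phi(X^i,\dots,X^{m-1}),\qquad \beta_i=\phi(Z_i,X^i,\dots,X^{m-1}).$$

Repeated use of (8) with $Y=Z_i$ gives $\beta_i\ge(m-i)t_i-(m-1-i)p_i$. For $i\ge1$, the pair $(Z_i,X^{i-1})$ determines $W_n$, so (8) gives $\beta_i+\alpha_{i-1}\le\alpha_i$. Also $\beta_0\le\alpha_0$. Summing, we get $\sum_i\beta_i\le\alpha_{m-1}=q$, which proves (12).

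For (13), put

$$\alpha'_k=\phi(Z_0,\dots,Z_k),\qquad\beta'_k=\phi(Z_0,\dots,Z_k,X^k).$$

Repeated use of (8) with $Y=X^k$ gives $\beta'_k\ge t_0+\dots+t_k-kq$. For $k\le m-2$, the pair $(Z_{k+1},X^k)$ determines $W_n$, so (8) gives $\beta'_k+\alpha'_{k+1}\le\alpha'_k$. Also $\beta'_{m-1}\le\alpha'_{m-1}$. Summing, we get $\sum_k\beta'_k\le\alpha'_0=p_0$, which proves (13). ∎

#### 3) Proof of (C1) and (C2)

First let $m\ge2$ and $t_{m-1}>0$. Define $w_0=m-2$, and $w_k=m-1-k$ for $1\le k<m$. These weights are nonnegative, their sum is $\kappa_m$, and $\sum_kw_k(t_0-t_k)=\Gamma_m$.

Substituting (10) into (12) gives

$$\delta_{m,n}\le\sum_{k<m}w_k\big(p_k^{(n)}-t_k\big).$$

The right side is nonnegative by (9), so it also bounds $\delta_{m,n}^+$. Adding over $n$ and using (11), we get

$$\delta_{m,0}^++\delta_{m,1}^+\le\sum_{k<m}w_k(R-t_k)=\kappa_m(R-t_0)+\Gamma_m .$$

This is (C1).

The left side of (13) equals $F_n+\delta_{m,n}+\kappa_mt_0-\Gamma_m$. By (10), its right side is at most $F_n+\kappa_mq^{(n)}$. Since $q^{(n)}\ge t_0$,

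$$(\delta_{m,n}-\Gamma_m)^+\le\kappa_m\big(q^{(n)}-t_0\big).$$

Adding over $n$ and using (11) gives (C2).

It remains to treat the case $t_{m-1}=0$. If $m=2$, both conditions read $2t_0\le F_1$, which follows from (9) and (10). If $m\ge3$, then $\delta_{m,n}=\delta_{m-1,n}$, $\kappa_m\ge\kappa_{m-1}$ and $\Gamma_m\ge\Gamma_{m-1}$. Given (C0), the conditions for $m$ then follow from those for $m-1$. This proves Theorem 1 and completes the proof of Theorem 2. ∎

### C. Proof of Theorem 3

Let $K=3$. The conditions of Theorem 1 are

$$t_0\le\min\{M_0,R\},\qquad 2t_0+t_1\le F_1, \tag{14}$$

$$\sum_{n=0}^1(2t_0+t_1+t_2-F_n)^+\le2R-t_0-t_1, \tag{15}$$

$$\sum_{n=0}^1(t_0+2t_1+t_2-F_n)^+\le2M_0-2t_0. \tag{16}$$

The second inequality in (14) is exactly (B1) for $m=3$. By Theorems 1 and 2, conditions (14)–(16) are therefore necessary and sufficient. We now rewrite them in terms of the sizes.

By (2), condition (14) is equivalent to (T1)–(T4). Under (14), the right sides of (15) and (16) are nonnegative. Since $F_0\ge F_1$, these two conditions are then equivalent to

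$$
\begin{aligned}
3t_0+2t_1+t_2&\le2R+F_1, &\qquad 5t_0+3t_1+2t_2&\le2R+F,\\
3t_0+2t_1+t_2&\le2M_0+F_1, & 4t_0+4t_1+2t_2&\le2M_0+F .
\end{aligned}\tag{17}
$$

Replacing each $t_k$ by $F-R-M_k$ turns (17) into (T5)–(T8). Since $F-R-M_k\le t_k$, the system (17) implies (T5)–(T8).

Conversely, assume (T1)–(T8). If $t_2>0$, then $t_k=F-R-M_k$ for every $k$, so (17) holds. If $t_2=0$, then $t_0+2t_1\le2t_0+t_1\le F_1$, so the left sides of (15) and (16) vanish. ∎

## V. Discussion

Theorem 1 explains why the remainder is idle for two users. Think of $\delta_{m,n}^+$ as the *overflow* of file $n$. For $m=2$, no overflow is allowed, so only the smaller file limits the deficits. For $m\ge3$, overflow can be paid for with rate or memory, and each file is charged separately. Trimming the larger file increases its overflow. For three users, (14) gives $2t_0+t_1+t_2\le\frac43F_1$. Hence the larger file never overflows if $F_0\ge\frac43F_1$, and (T6) and (T8) are then redundant.

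The bounds also bear on the cache saturation observed in [13], where the rate depends on the smallest cache alone. At the saturated rate $R=F-2M_0$, condition (C2) becomes $\delta_{m,1}\le\Gamma_m$. At the saturated rate $R=(F-M_0)/2$, condition (C1) becomes $\delta_{m,0}^++\delta_{m,1}^+\le\Gamma_m$. The quantity $\Gamma_m$ measures the spare memory of the larger caches. In the first case each file may use all of it, while in the second the two files must share it.

This difference breaks a symmetry. For two users, and for three users with equal caches, the region is unchanged when $M_0$ and $R$ are exchanged with the deficits held fixed. With unequal caches this fails. For $F_0=F_1=5$, Theorem 3 shows that $(\mathbf M,R)=((2,3,3),6)$ is achievable, whereas $((6,7,7),2)$ violates (T6).

Our schemes remain private for a user who is given the whole library, while the converse uses only (1). Theorems 2 and 3 therefore hold under that stronger privacy requirement as well.

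For $K\ge4$, we do not claim that Theorem 1 is tight outside the range of Theorem 2. Determining the rest of that region remains open.

## Appendix: Proofs of the Corollaries

*Proof of Corollary 1.* Necessity follows from Theorem 1. For sufficiency, we apply Theorem 2 with $m=K$.

In the first case, (C0) gives $t_0\le M_0$. If $t_0>0$, it also gives $2t_0\le R+t_0=F-M_0$. Either hypothesis therefore implies $Kt_0\le F_1$, and (B1) follows.

In the second case, $\Gamma_K=0$, $\delta_{K,n}=(K+1)t-F_n$ and $\kappa_K=(K+1)(K-2)/2$. Condition (B2) reduces to the assumed bound on $t$, and (C0)–(C2) reduce to the stated inequality. ∎

*Proof of Corollary 2.* Choose $t$ with

$$\frac{F_1}{K+1}<t\le\min\Big\{\frac{F_0}{K+1},\frac{F_1}{K}\Big\}.$$

Put $\delta=(K+1)t-F_1$, so that $0<\delta\le t$. Let $R=t+\delta/\kappa_K$, and give every user a cache of size $M=F-R-t$.

Since $\kappa_K\ge2$, we have $R\le3t/2$. Since $F\ge4t$, it follows that $M\ge R$. Also $\Gamma_K=0$, $\delta_{K,0}\le0$ and $\delta_{K,1}=\delta$. Thus (B1) and (C0)–(C2) hold with $m=K$, and the tuple is achievable by Theorem 2.

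Suppose that it is separable. The equal-file tuple of Definition 1 has the same deficits $t$, and has rate $R-x\le R$. Condition (C1) for that tuple gives

$$2\delta\le\kappa_K(R-x-t)\le\delta,$$

which contradicts $\delta>0$. ∎
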